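# A de Finetti inequality for Markov random fields, and quadratic errors of density estimators without mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a Markov random field on $\mathbb Z^N$, or on any graph of bounded degree, whose one-site conditional densities are bounded above and below. No mixing is assumed. We prove that, for every $p>1$, the mean of a nonnegative symmetric function of $n$ observations is at most a constant times its largest $L^p$ norm under i.i.d. sampling from a mixture of the conditional densities. The constant depends neither on $n$ nor on the state space. For pair potentials of smoothness $s$ on the $d$-dimensional torus, one can take $p=1$, with a larger class of densities, if $s>d/2$. This can fail if $s=d/2$. Risk bounds for symmetric density estimators therefore pass from independent samples to these fields, at any temperature, with one additional term. That term is computed from the bivariate densities and is the same for all estimators. For stationary ergodic fields and estimators with locally uniform i.i.d. asymptotics, we obtain the exact asymptotic mean integrated squared error and, if the estimator is local, the exact mean squared error.

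*Key words:* Density estimation, Markov random field, de Finetti theorem, Permanent, Long-range dependence.

*MSC:* 62G07, 62M40, 60G09

## 1 Introduction

Density estimators are designed for independent observations and are routinely applied to spatial data. A large literature justifies this practice for one estimator at a time, under conditions on the decay of dependence. Biau (2002), extending Bosq (1995), showed that the kernel estimator on a lattice field has the same asymptotic mean squared error (MSE) and mean integrated squared error (MISE) as for an independent sample. His conditions involve only pairs of observations, which is natural because the estimator is linear. The aim of this paper is to show that, for a large class of Markov fields, pairs of observations govern the error of nonlinear estimators as well, and that the comparison with independent sampling needs no mixing.

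The setting is as follows. The sites form a countable graph with degrees at most $\Delta$, for instance $\mathbb Z^N$ with a finite neighborhood. The field $X=(X_i)$ takes values in a Borel set $E\subset\mathbb R^d$. Densities are taken with respect to a probability measure $\mu$ on $E$. Our basic assumption is the following.

**(A1)** The conditional density of $X_i$ given all the other variables is $q_i(\cdot\mid X)$. Here $q_i(y\mid x)$ is Borel, is a density in $y$ for each configuration $x$, depends on $x$ only through the neighbors of $i$, and satisfies $1/M\le q_i\le M$.

The constant $M$ is arbitrary, so critical points and phase coexistence are allowed. We observe $X_{\mathcal I}=(X_i)_{i\in\mathcal I}$, where $\mathcal I$ is a set of $n$ sites. Let $\mathcal F$ be the class of all mixtures, over $i$ and $x$, of the densities $q_i(\cdot\mid x)$. It inherits their Hölder, Sobolev or monotonicity constraints. We write $\mathbf E_u$ and $\mathbf P_u$ for i.i.d. sampling of size $n$ from a density $u$. A function of the sample is *symmetric* if it is invariant under permutations of the observations. Our main result is that, for every $p>1$ and every symmetric $F\ge0$,

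$$
\mathbf E F(X_{\mathcal I})\le C(\Delta,M,p)\,\sup_{u\in\mathcal F}\big(\mathbf E_uF^p\big)^{1/p}. \tag{1}
$$

The proof also shows which densities $u$ matter. They lie within about $n^{-1/2}$ of the random density

$$
\bar q(y)=\frac1n\sum_{i\in\mathcal I}q_i(y\mid X).
$$

Put $f(y)=\mathbf E\bar q(y)$ and $v_n(y)=\operatorname{Var}\bar q(y)$. Then $f$ is the average marginal density, which is the common density when the field is stationary. If $i\ne j$ are not neighbors, $g_{ij}(x,y)=\operatorname{Cov}(q_i(x\mid X),q_j(y\mid X))$ is a version of $f_{(X_i,X_j)}-f_{X_i}\otimes f_{X_j}$. Summing over such pairs,

$$
v_n(y)=\frac1{n^2}\sum_{i,j}g_{ij}(y,y)+\mathrm O(1/n). \tag{2}
$$

We show that a symmetric estimator estimates $\bar q$ with its i.i.d. accuracy, and that the cost of dependence in estimating $f$ is $v_n$.

Among the results obtained under mixing, we mention the limit theorems of Tran (1990) and El Machkouri (2011), the model selection bounds of Lerasle (2011), and the coupling by Neumann (1998) of a weakly dependent series with an independent sample. Hall and Hart (1990) found an additive formula for the MISE of the kernel estimator on linear processes, which may have long memory. Without mixing, limit theorems are known for conditionally centered sums (Comets and Janžura (1998)).

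Inequality (1) is related to finite de Finetti theorems. The theorem of Diaconis and Freedman (1980) concerns a small fraction of an exchangeable sample. Bounds for the whole sample, such as that of Christandl, König and Renner (2009), lose a power of $n$ whose exponent grows with the size of the state space. The closest work is that of Han and Niles-Weed (2026), sharpened by Liang and Han (2025). They show that a shuffled sample of *independent*, non-identically distributed variables has bounded $\chi^2$ divergence from an i.i.d. sample. We know of no earlier bound like (1) for interacting fields at arbitrary temperature.

Assumption (A1) is a real restriction. It is not made in Biau (2002), and it excludes correlated Gaussian fields. Our constants are also large.

Section 2 contains the comparison inequalities. Sections 3 and 4 apply them to the MSE and the MISE, and Section 5 contains the proofs.

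## 2 Inequalities

We begin with independent observations.

**Lemma 1** *Let $u_1,\dots,u_n$ be densities with values in $[1/M,M]$, and let $\bar u$ be their average. There is a constant $C(M)$ such that*

$$
\frac1{n!}\sum_{\sigma\in S_n}\prod_{i=1}^nu_i(y_{\sigma(i)})\le C(M)\prod_{j=1}^n\bar u(y_j),\qquad y\in E^n.
$$

*Hence, if $Y_1,\dots,Y_n$ are independent with these densities, $\mathbf EF(Y)\le C(M)\mathbf E_{\bar u}F$ for every symmetric $F\ge0$.*

This is a bound for permanents. Barvinok (2016) gives related bounds with a factor polynomial in $n$, and McCullagh (2014) gives an asymptotic formula in the doubly stochastic case. We include a short proof of the uniform bound needed here.

Let $\nu$ be any probability measure on $E$; it will be the weight in the loss function. We write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$ and $\|\cdot\|$ for the norm of $L^2(\mu+\nu)$. Conditional expectation given an auxiliary variable $\theta$ is denoted by $\mathbf E^\theta$.

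**Theorem 2** *Assume* **(A1)**. *One can define, jointly with $X$, a random element $\theta$ and densities $f_\theta\in\mathcal F$ with the following properties. The constants depend only on $\Delta$, $M$ and, in* (ii), *on $p$.*

(i) *For every $y\in E$, $\mathbf Ef_\theta(y)=f(y)$ and $\mathbf E(f_\theta(y)-\bar q(y))^2\le C/n$.*

(ii) *For every $p>1$, every $\nu$ and every value of $\theta$, there is a countably supported probability measure $\pi$ on $\mathcal F$ such that*

$$
\int\exp\big(\tfrac12\sqrt n\,\|u-f_\theta\|\big)\,\pi(\mathrm du)\le C
$$

*and, for all symmetric $F\ge0$,*

$$
\mathbf E^\theta F(X_{\mathcal I})\le C\Big(\int\mathbf E_uF^p\,\pi(\mathrm du)\Big)^{1/p}.
$$

*In particular,* (1) *holds.*

(iii) *If $F$ is symmetric, takes values in $[0,1]$ and depends only on the observations that fall in a set $B$, then*

$$
|\mathbf E^\theta F(X_{\mathcal I})-\mathbf E_{f_\theta}F|\le C\sqrt{\mu(B)}.
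$$

Whether one can take $p=1$ depends on the smoothness of the interaction. Suppose that the conditional densities have the Gibbs form

$$
q_i(x_i\mid x)\propto\exp\sum_{Q\ni i}\Phi_Q(x_Q), \tag{3}
$$

where $Q$ runs over the cliques of the graph, singletons included. Let $\mathcal A$ be an algebra of bounded Borel functions on $E$, with a submultiplicative norm such that $\|1\|_{\mathcal A}=1$ and $\sup|a|\le\|a\|_{\mathcal A}$.

**(A2)** Formula (3) holds, and there is a constant $H$ such that each potential can be written

$$
\Phi_Q(x_Q)=H\int\prod_{i\in Q}a_{Q,i}(\omega,x_i)\,\rho_Q(\mathrm d\omega),
$$

where $\rho_Q$ is a probability measure, the $a_{Q,i}$ are jointly measurable, and $\|a_{Q,i}(\omega,\cdot)\|_{\mathcal A}\le1$.

This implies (A1). Below, $\mathcal C^s=B^s_{\infty,\infty}$ is the Hölder–Zygmund class, which is the usual Hölder class when $s$ is not an integer.

**Theorem 3** (i) *Assume* **(A2)**. *There are constants $C$ and $L$, depending only on $\Delta$ and $H$, a random element $\theta$, and densities*

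$$
f_\theta\in\mathcal F_{\mathcal A}=\{u:\ u\text{ is a density},\ \|u\|_{\mathcal A}\le L,\ u\ge1/L\}
$$

*that satisfy Theorem 2* (i) *and*

$$
\mathbf E^\theta F(X_{\mathcal I})\le C\,\mathbf E_{f_\theta}F\qquad\text{for all symmetric }F\ge0 .
$$

*Thus* (1) *holds with $p=1$ and with $\mathcal F_{\mathcal A}$ in place of $\mathcal F$.*

(ii) *Let $E$ be the torus $\mathbb T^d$ with its uniform measure. If* (3) *involves only one-site and pair potentials, uniformly bounded in $\mathcal C^s$ for some $s>d/2$, then* **(A2)** *holds with $\mathcal A$ the algebra of bounded Borel functions.*

(iii) *There is a stationary Markov chain on $\mathbb T^d$, with a nearest neighbor potential in $\mathcal C^{d/2}$, and there are symmetric events $A_n$, such that*

$$
\frac{\mathbf P\big((X_1,\dots,X_n)\in A_n\big)}{\sup_u\mathbf P_u(A_n)}\to+\infty,
$$

*where the supremum is over all densities.*

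**Remark 4** Some restriction like the bound on the degrees is needed in (1). Let $n$ be even, and give $x\in\{-1,1\}^n$ a probability proportional to $\exp(-|\sum x_i|)$. The conditional probabilities are bounded below. Yet the event $\sum x_i=0$ has probability bounded away from zero, against $\mathrm O(n^{-1/2})$ under any i.i.d. law.

**Example 5** Every Gibbs field on $\mathbb Z^N$ with a uniformly bounded finite-range potential satisfies (A1). If the potential is translation invariant and $C^\infty$ on the torus, its Fourier series gives (A2) with $\mathcal A=C^k$, for any $k$. This includes the plane rotator model on $\mathbb Z^2$, whose correlations are not summable at low temperature (Fröhlich and Spencer (1981)).

Inequality (1) also passes to hidden fields. If each $X_i$ is observed independently through the same Markov kernel, apply (1) to the conditional mean of $F$ given $X$ and use Jensen's inequality. The class $\mathcal F$ is then replaced by its image under the kernel.

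## 3 Mean squared error

Let $T_n$ be any symmetric estimator. Its i.i.d. risk is measured by

$$
R_{n,p}=\sup_{u\in\mathcal F}\big(\mathbf E_u\|T_n-u\|_\nu^{2p}\big)^{1/p}.
$$

In this section $\nu$ is the point mass at some $x\in E$, and $T_n$ is a real-valued estimator of $f(x)$. The exact asymptotics need two further assumptions. Their conditions on $T_n$ concern independent samples only.

**(A3)** The graph and the $q_i$ are translation invariant on $\mathbb Z^N$, the field is stationary and ergodic, and $\mathcal I$ runs through a sequence of rectangles whose sides tend to infinity. For some $p>1$, $R_{n,p}=\mathrm O(r_n)$, where $r_n\to0$ and $nr_n\to+\infty$.

**(A4)** $T_n$ depends only on the observations that fall in a set $B_n$, with $\mu(B_n)\to0$. There is a random variable $\xi$ such that, whenever $u_n\in\mathcal F$ and $\|u_n-f\|\to0$, the law of $r_n^{-1/2}(T_n-u_n(x))$ under $\mathbf P_{u_n}$ converges to that of $\xi$.

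**Theorem 6** (i) *Under* **(A1)**, *for every $p>1$ and every $n$,*

$$
\Big|\big(\mathbf E(T_n-f(x))^2\big)^{1/2}-v_n(x)^{1/2}\Big|^2\le\mathbf E(T_n-\bar q(x))^2\le C\Big(R_{n,p}+\frac1n\Big),
$$

*where $C=C(\Delta,M,p)$. Under* **(A2)**, *this holds with $p=1$ and $C=C(\Delta,H)$, the risk $R_{n,1}$ being computed over $\mathcal F_{\mathcal A}$.*

(ii) *Under* **(A1)**, **(A3)** *and* **(A4)**,

$$
\mathbf E(T_n-f(x))^2=r_n\mathbf E\xi^2+v_n(x)+\mathrm o\big(r_n+v_n(x)\big).
$$

*Hence the MSE differs from the i.i.d. MSE by $\mathrm o(r_n)$ if and only if $v_n(x)=\mathrm o(r_n)$.*

To compare this with mixing conditions, let $\alpha'_k$ be the supremum of the strong mixing coefficients between the variables neighboring $i$ and those neighboring $j$, over sites $i,j\in\mathbb Z^N$ at distance at least $k$.

**Corollary 7** *Under* **(A1)** *on $\mathbb Z^N$, if $\alpha'_k=\mathrm O(k^{-r})$ with $0<r<N$, then $\sup_yv_n(y)=\mathrm O(n^{-r/N})$. If moreover* **(A3)** *and* **(A4)** *hold with $r_n=n^{-4/(d+4)}$, and $r>4N/(d+4)$, then $n^{4/(d+4)}\mathbf E(T_n-f(x))^2$ has the same limit as in the i.i.d. case.*

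The exponent $4N/(d+4)$ is below the summability threshold $N$. The conditions of Biau (2002), which concern single sites and do not use the Markov property, all require summable coefficients.

## 4 Mean integrated squared error

Now $\nu$ is arbitrary, $T_n$ takes values in $L^2(\nu)$, and $V_n=\int v_n\,\mathrm d\nu$. If $\mu$ has a bounded Lebesgue density $w$, the usual MISE corresponds to $\nu(\mathrm dy)\propto w(y)^2\mathrm dy$. Assumption (A4) is replaced by the following one, which does not require a local estimator.

**(A5)** There are $\kappa\ge0$ and $\beta\in L^2(\nu)$ with the following property. Whenever $u_n\in\mathcal F$, $\|u_n-f\|\to0$, and $(e_n)$ is a bounded deterministic sequence in $L^2(\nu)$, the function $Z_n=r_n^{-1/2}(T_n-u_n)$ satisfies

$$
\|Z_n\|_\nu^2\to\kappa\quad\text{and}\quad\langle Z_n-\beta,e_n\rangle_\nu\to0\qquad\text{in }\mathbf P_{u_n}\text{-probability}.
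$$

For example, take the torus with $\nu=\mu$ uniform, and conditional densities with bounded equicontinuous second derivatives. Convergence in $L^2$ within $\mathcal F$ then implies convergence in $C^2$. Consider a kernel estimator with a bounded symmetric compactly supported kernel and bandwidth proportional to $n^{-1/(d+4)}$. The classical i.i.d. calculations give the risk bound in (A3), as well as (A4) and (A5), with $\beta$ the normalized asymptotic bias.

**Theorem 8** (i) *Under* **(A1)**, *for every $p>1$ and every $n$,*

$$
\Big|\big(\mathbf E\|T_n-f\|_\nu^2\big)^{1/2}-V_n^{1/2}\Big|^2\le\mathbf E\|T_n-\bar q\|_\nu^2\le C\Big(R_{n,p}+\frac1n\Big),
$$

*where $C=C(\Delta,M,p)$. Under* **(A2)**, *this holds with $p=1$ and $C=C(\Delta,H)$, the risk $R_{n,1}$ being computed over $\mathcal F_{\mathcal A}$.*

(ii) *Under* **(A1)**, **(A3)** *and* **(A5)**,

$$
\mathbf E\|T_n-f\|_\nu^2=\kappa r_n+V_n+\mathrm o(r_n+V_n).
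$$

*Hence the MISE differs from the i.i.d. MISE by $\mathrm o(r_n)$ if and only if $V_n=\mathrm o(r_n)$.*

Part (i) uses nothing about $T_n$ except symmetry and an i.i.d. moment bound. It thus applies to thresholding, shape constraints and data-driven bandwidths whenever such a bound is available. It gives a criterion that depends on the estimator only through its i.i.d. rate.

**Corollary 9** *Assume* **(A1)** *and $R_{n,p}=\mathrm O(r_n)$, where $p>1$ and $r_n\ge1/n$. Then the MISE of $T_n$ is $\mathrm O(r_n)$ if and only if $V_n=\mathrm O(r_n)$. If $V_n/r_n\to+\infty$, the MISE is asymptotic to $V_n$.*

## 5 Proofs

The value of $C$ may change from line to line.

### 5.1 Proof of Lemma 1

The matrix $a_{ji}=u_i(y_j)/\bar u(y_j)$ has entries in $[M^{-2},M^2]$, and each of its rows has average 1. We must prove that $\operatorname{per}a\le Cn!$.

*Merging rows.* Put $\delta=M^{-2}/2$ and $t=\lceil\delta^{-4}\rceil$. Consider a matrix with entries in $[\delta,1/\delta]$ that has $l-1\ge1$ rows equal to $v$, and another row $w$. Replace each of these $l$ rows by $((l-1)v+w)/l$. We claim that the old permanent is at most $e^{t/l}$ times the new one.

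By Laplace expansion along the $l$ rows, it is enough to compare their permanents on a set $J$ of $l$ columns. With $z_j=w_j/v_j-1\in[-1,\delta^{-2}]$, the old and new values are

$$
l!\,\Big(1+\sum_{j\in J}\frac{z_j}l\Big)\prod_{j\in J}v_j
\qquad\text{and}\qquad
l!\,\prod_{j\in J}\Big(1+\frac{z_j}l\Big)\prod_{j\in J}v_j .
$$

Since $\log(1+z)\ge z-z^2$ for $z\ge-1/2$,

$$
1+\sum_{j\in J}\frac{z_j}l\le\prod_{j\in J}e^{z_j/l}\le e^{t/l}\prod_{j\in J}\Big(1+\frac{z_j}l\Big).
$$

This proves the claim.

*Creating equal rows.* We extract a component common to all rows, as in the "privacy blanket" of Balle, Bell, Gascón and Nissim (2019). Write row $j$ of $a$ as $\delta\mathbf 1+(1-\delta)a'_j$. The vector $a'_j$ has average 1 and entries in $[\delta,1/\delta]$. By multilinearity, $\operatorname{per}a=\mathbf E\operatorname{per}A$, where the rows of $A$ are independent, and row $j$ is $\mathbf 1$ with probability $\delta$ and $a'_j$ otherwise.

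The number $k$ of rows of the first kind is binomial $(n,\delta)$. Start from these rows, or from any one row if $k=0$, and merge the others into them one at a time. We end with $n$ equal rows of average 1. By the arithmetic–geometric mean inequality, their permanent is at most $n!$. Therefore

$$
\frac{\operatorname{per}A}{n!}\le\exp\Big(t\sum_{l=k+1}^n\frac1l\Big)\le\Big(\frac{e(n+1)}{k+1}\Big)^t.
$$

Finally, the binomial formula gives

$$
\mathbf E(k+1)^{-t}\le t!\,\mathbf E\frac{k!}{(k+t)!}\le\frac{t!\,n!}{\delta^t(n+t)!}\le\frac{t!}{\delta^t(n+1)^t}.
$$

The lemma follows with $C(M)=t!\,(e/\delta)^t$. ∎

### 5.2 Proof of Theorem 2

The following lemma replaces i.i.d. sampling from a random density by a mixture that does not depend on the realization of that density.

**Lemma 10** *Let $u_1,\dots,u_k$ be random densities with values in $[1/M,M]$. Suppose that they can be divided into $G$ groups, each consisting of independent variables. Let $a$ be their average and $\bar a=\mathbf Ea$. Fix $p>1$ and put $p'=p/(p-1)$.*

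*There are a nonrandom probability measure $\pi$, supported by countably many possible values of $a$, and a function $W$ of $a$, such that*

$$
\mathbf EW^{p'}\le C,\qquad\int\exp\big(\tfrac12\sqrt k\,\|u-\bar a\|\big)\,\pi(\mathrm du)\le C,
$$

*and, for every value of $a$ and every measurable $F\ge0$ on $E^k$,*

$$
\int F\,\mathrm da^{\otimes k}\le W\Big(\iint F^p\,\mathrm du^{\otimes k}\,\pi(\mathrm du)\Big)^{1/p}.
$$

*The constant $C$ depends only on $M$, $G$ and $p$.*

**Proof.** We work in $L^2(\mu+\nu)$, where $\|u_i-\mathbf Eu_i\|\le2M$. Put $b=\sqrt k(a-\bar a)$. The bounded differences inequality within each group, and convexity across the groups, give

$$
\mathbf Ee^{\lambda\|b\|}\le C(\lambda,M,G),\qquad\lambda>0. \tag{4}
$$

The average of the covariance operators of the $u_i$ has trace at most $4M^2$. Let $\Pi$ be the projection on its eigenvectors with eigenvalue greater than $\varepsilon$. The rank $D$ of $\Pi$ is at most $4M^2/\varepsilon$. Put $b^\perp=b-\Pi b$.

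*Step 1.* For every $\lambda>0$, one can choose $\varepsilon=\varepsilon(\lambda,M,G)$ so that

$$
\mathbf Ee^{\lambda\|b^\perp\|^2}\le C(\lambda,M,G). \tag{5}
$$

Let $S$ be the sum of the vectors $(I-\Pi)(u_i-\mathbf Eu_i)/(2M)$ over one group. By convexity, it suffices to bound $\mathbf E\exp(\lambda'\|S\|^2/k)$, where $\lambda'=4M^2G^2\lambda$. Since $\|S\|\le k$, we may assume that $k\ge\varepsilon^{-2}$.

We use Talagrand's inequality in the form of Klein and Rio (2005, Theorem 1.1). For a sum $S$ of independent centered vectors of norm at most 1, it states that

$$
\mathbf P(\|S\|\ge\mathbf E\|S\|+t)\le\exp\Big(-\frac t4\,\psi(t/w)\Big),\qquad\psi(z)=\log\big(1+2\log(1+z)\big),
$$

whenever $w\ge2\mathbf E\|S\|+\sup_{\|e\|=1}\operatorname{Var}\langle S,e\rangle$.

Here $\mathbf E\|S\|\le\sqrt k$ and the supremum is at most $k\varepsilon$, so we can take $w=3k\varepsilon$. The function $\psi$ is concave and vanishes at 0. Hence, for $0\le t\le k$,

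$$
\mathbf P(\|S\|\ge\sqrt k+t)\le\exp\Big(-\psi\Big(\frac1{3\varepsilon}\Big)\frac{t^2}{4k}\Big).
$$

For $t>k$ the probability is zero. Choosing $\varepsilon$ with $\psi(1/(3\varepsilon))\ge16\lambda'$ proves (5).

*Step 2.* For densities $a$ and $u$ with values in $[1/M,M]$, Taylor's formula gives $\int(a/u)^{p'}u\,\mathrm d\mu\le1+c_0\|a-u\|^2$, where $c_0=c_0(M,p)$. By Hölder's inequality,

$$
\int F\,\mathrm da^{\otimes k}\le e^{c_0k\|a-u\|^2}\Big(\int F^p\,\mathrm du^{\otimes k}\Big)^{1/p}. \tag{6}
$$

We now fix $\varepsilon$ so that (5) holds with $\lambda=16p'c_0$.

*Step 3.* Divide the range of $\Pi$ into unit cubes. Consider a cube $z$ that contains $\Pi b$ for some value of $a$. Among those values choose one, $a_z$, for which $\|b^\perp\|$ is within 1 of its infimum. Put $b_z=\sqrt k(a_z-\bar a)$. Whenever $\Pi b\in z$,

$$
\|b-b_z\|\le\eta,\qquad\text{where }\eta=\sqrt D+1+2\|b^\perp\|. \tag{7}
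$$

Let $\pi$ give the point $a_z$ the mass $e^{-\|b_z\|}/\zeta$, where $\zeta=\sum_ze^{-\|b_z\|}$. The points $\Pi b_z$ lie in distinct cubes, so

$$
\zeta\le\sum_ze^{-\|b_z\|/2}\le C.
$$

By (4), some value of $a$ has $\|b\|\le C$, and then (7) gives $\zeta\ge1/C$. This proves the exponential moment bound for $\pi$.

If $\Pi b\in z$, then $\pi\{a_z\}\ge e^{-\|b\|-\eta}/\zeta$. Applying (6) with $u=a_z$ gives the required inequality, with

$$
W=\zeta^{1/p}\exp\big(c_0\eta^2+\|b\|+\eta\big)\le C\exp\big(8c_0\|b^\perp\|^2+3\|b\|\big).
$$

The bound on $\mathbf EW^{p'}$ follows from (4), (5) and the Cauchy–Schwarz inequality. ∎

**Construction of $\theta$.** We regard the field as the output of one sweep of the Gibbs sampler started in equilibrium. Given the starting configuration, the output has a finite range of dependence, however strong the interaction.

Divide $\mathcal I$ into $m\le\Delta+1$ nonempty classes $\mathcal I_1,\dots,\mathcal I_m$, of sizes $n_1,\dots,n_m$, so that no class contains two neighbors. These are coding sets in the sense of Besag (1974). By (A1) and successive conditioning, the variables of one class are independent given all the variables outside it, and have densities $q_i(\cdot\mid X)$.

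Let $X^0$ have the law of the field. For $s=1,\dots,m$, obtain $X^s$ from $X^{s-1}$ by redrawing each coordinate $i\in\mathcal I_s$ from $q_i(\cdot\mid X^{s-1})$, using a fresh uniform variable $U_i$. Every $X^s$ has the law of the field. We take

$$
X=X^m,\qquad\theta=X^0.
$$

Define

$$
a_s=\frac1{n_s}\sum_{i\in\mathcal I_s}q_i(\cdot\mid X^{s-1}),\qquad\bar a_s=\mathbf E^\theta a_s,\qquad f_\theta=\sum_{s=1}^m\frac{n_s}n\,\bar a_s .
$$

All these densities belong to $\mathcal F$.

For fixed $\theta$, the density $q_i(\cdot\mid X^{s-1})$ is a function of the $U_j$ with $j$ within graph distance $m$ of $i$. A greedy coloring divides $\mathcal I_s$ into at most $G=(\Delta+1)^{2m}$ groups, within which all distances exceed $2m$. The terms of $a_s$ therefore satisfy the hypothesis of Lemma 10, conditionally on $\theta$.

**Proof of (i)** The identity $\mathbf Ef_\theta(y)=f(y)$ holds because each $X^{s-1}$ has the law of $X$.

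Put $S_s(x)=\sum_{i\in\mathcal I_s}q_i(y\mid x)$. Changing one coordinate of $x$ changes $S_s$ by at most $\Delta M$. Given the coordinates outside $\mathcal I_t$, the configurations $X^{t-1}$ and $X^t$ are independent draws from the same product measure. The Efron–Stein inequality gives

$$
\mathbf E\big(S_s(X^t)-S_s(X^{t-1})\big)^2\le n\Delta^2M^2.
$$

Hence $\mathbf E(S_s(X^t)-S_s(X^0))^2\le Cn$ for all $s$ and $t$. It follows that both

$$
n\bar q(y)=\sum_sS_s(X^m)\qquad\text{and}\qquad nf_\theta(y)=\sum_s\mathbf E^\theta S_s(X^{s-1})
$$

lie within $C\sqrt n$ of $\sum_sS_s(X^0)$ in $L^2(\mathbf P)$.

**Proof of (ii)** Fix $\theta$ and put $p_0=p^{1/m}$. Lemma 10, applied to $a_s$ with exponent $p_0$, provides $\pi_s$ and $W_s$. Set $F_m=F$ and define, backwards in $s$,

$$
F_{s-1}(x)=\iint F_s(x,y)^{p_0}\,u^{\otimes n_s}(\mathrm dy)\,\pi_s(\mathrm du).
$$

Here $x$ denotes the coordinates of the first $s-1$ classes and $y$ those of class $s$. Each $F_s$ is symmetric within each class.

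Condition on the first $s-1$ steps of the sweep. The final values in the first $s-1$ classes are then known. Those in class $s$ are independent, with average density $a_s$. Lemmas 1 and 10 bound the conditional mean of $F_s$ by

$$
C\int F_s\,\mathrm da_s^{\otimes n_s}\le CW_sF_{s-1}^{1/p_0}.
$$

Hölder's inequality gives $\mathbf E^\theta F_s\le C(\mathbf E^\theta F_{s-1})^{1/p_0}$. After $m$ steps,

$$
\mathbf E^\theta F\le CF_0^{1/p}.
$$

Let $\pi$ be the law of $u=\sum_s(n_s/n)u_s$, where the $u_s$ are independent with laws $\pi_s$. By Jensen's inequality and then Lemma 1,

$$
F_0\le\int\Big(\int F^p\,\mathrm d\bigotimes_su_s^{\otimes n_s}\Big)\prod_s\pi_s(\mathrm du_s)\le C\int\mathbf E_uF^p\,\pi(\mathrm du).
$$

Finally, $\sqrt n\|u-f_\theta\|\le\sum_s\sqrt{n_s}\|u_s-\bar a_s\|$. The exponential moment bound therefore follows from Lemma 10 and the independence of the $u_s$.

**Proof of (iii)** We may assume that $\mu(B)\le1/2$. Let $\tau$ fix the points of $B$ and send all other points to one extra symbol. For densities $u,u'$ with values in $[1/M,M]$, the image laws satisfy

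$$
\chi^2(\tau u\,\|\,\tau u')\le2M\int_B(u-u')^2\,\mathrm d\mu\le2M^3\mu(B). \tag{8}
$$

We use the following result of Han and Niles-Weed (2026; Theorem 1.2 in the arXiv version of September 2024). Suppose that independent variables have laws whose pairwise $\chi^2$ divergences are at most $D$. Then the randomly permuted sample has $\chi^2$ divergence at most $(1+D)^{1+D}-1$ from an i.i.d. sample with the average law. By (8), the corresponding total variation distance is at most $C\sqrt{\mu(B)}$ for variables observed through $\tau$.

Set $F_m=F$ and $F_{s-1}=\int F_s\,\mathrm d\bar a_s^{\otimes n_s}$. Condition on the first $s-1$ steps. Replace the variables of class $s$ first by an i.i.d. sample from $a_s$, and then by one from $\bar a_s$. The result just quoted, Pinsker's inequality and (8) give

$$
|\mathbf E^\theta F_s-\mathbf E^\theta F_{s-1}|\le C\sqrt{\mu(B)}+C\Big(n_s\,\mathbf E^\theta\int_B(a_s-\bar a_s)^2\,\mathrm d\mu\Big)^{1/2}.
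$$

The conditional variance of $a_s(y)$ is at most $GM^2/n_s$, so the right side is at most $C\sqrt{\mu(B)}$. One more application of the quoted result gives $|F_0-\mathbf E_{f_\theta}F|\le C\sqrt{\mu(B)}$. Summing these bounds completes the proof. ∎

### 5.3 Proof of Theorem 3

**Proof of (i)** We introduce auxiliary variables on the cliques, in the spirit of Edwards and Sokal (1988), which make the sites conditionally independent.

Choose an integer $J$ with $e^{H/J}-1\le2^{-\Delta-1}$. Since the norm of $\mathcal A$ is submultiplicative, $\Phi_Q^l$ has a representation as in (A2) with constant $H^l$. Sum the exponential series, adding zero terms to adjust the total mass. As $|Q|\le\Delta+1$, we obtain

$$
e^{\Phi_Q/J}=1+2^{-|Q|}\int\prod_{i\in Q}a'_i(\omega,x_i)\,\rho'(\mathrm d\omega),
$$

where $\rho'$ is a probability measure and $\|a'_i(\omega,\cdot)\|_{\mathcal A}\le1$.

Let $(\epsilon_i)_{i\in Q}$ be uniform on the sign vectors with product 1. Every nonempty proper subproduct of these signs has mean zero. Hence $e^{\Phi_Q/J}$ is the mean, over $\omega$ and $\epsilon$, of $\prod_{i\in Q}(1+\epsilon_ia'_i/2)$. Multiplying $J$ independent copies gives

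$$
e^{\Phi_Q(x_Q)}=\int\prod_{i\in Q}w_{Q,i}(\omega,x_i)\,\tilde\rho_Q(\mathrm d\omega). \tag{9}
$$

Each $w_{Q,i}$ is a product of $J$ functions with values in $[1/2,3/2]$ and norm at most $3/2$.

Given $X$, draw independent variables $\omega_Q$ for the cliques that meet $\mathcal I$, with laws proportional to $\prod_{i\in Q}w_{Q,i}(\omega,X_i)\,\tilde\rho_Q(\mathrm d\omega)$. Let $\theta$ consist of these variables and of the field outside $\mathcal I$.

The one-site conditional laws (3) determine the conditional law of $X_{\mathcal I}$ given the outside (Georgii (1988), Theorem 1.33). Its density is proportional to $\exp\sum_{Q\cap\mathcal I\ne\emptyset}\Phi_Q$. By (9), the $X_i$, $i\in\mathcal I$, are therefore independent given $\theta$, with densities

$$
u_i(y)\propto\prod_{Q\ni i}w_{Q,i}(\omega_Q,y).
$$

A site belongs to at most $2^\Delta$ cliques. With $L=3^{J2^\Delta}$ we thus have $u_i\ge1/L$ and $\|u_i\|_{\mathcal A}\le L$. Let $f_\theta$ be the average of the $u_i$. Lemma 1 gives $\mathbf E^\theta F\le C\mathbf E_{f_\theta}F$.

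It remains to compare $f_\theta$ with $\bar q$. Let $\mathcal H_i$ be generated by the $X_j$, $j\ne i$, and the $\omega_Q$, $Q\not\ni i$. Given $\mathcal H_i$, the pair $(X_i,(\omega_Q)_{Q\ni i})$ has density proportional to $\prod_{Q\ni i}\prod_{j\in Q}w_{Q,j}$. Integrating and using (9), we find that

$$
\mathbf E[u_i(y)\mid\mathcal H_i]=q_i(y\mid X)\qquad\text{for every }y.
$$

The bounded variables $D_i=u_i(y)-q_i(y\mid X)$ are thus conditionally centered. If $j\ne i$ is not a neighbor of $i$, then $D_j$ is $\mathcal H_i$-measurable, so $\mathbf ED_iD_j=0$. Hence $f_\theta(y)-\bar q(y)=n^{-1}\sum_iD_i$ has mean zero and variance at most $C/n$.

**Proof of (ii)** One-site potentials are bounded, so they satisfy (A2). Let $\Phi$ be a pair potential, and choose $s'\in(d/2,s)$. The functions $\Phi(x,\cdot)$ are bounded in the Sobolev space $H^{s'}(\mathbb T^d)$, on which point evaluations are uniformly bounded. After adding two coordinates to normalize the lengths, we can write

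$$
\Phi(x,y)=C\langle e(x),e'(y)\rangle,
$$

where $e$ and $e'$ are Borel maps into the unit sphere of a separable Hilbert space.

Krivine's (1979) proof of Grothendieck's inequality provides continuous maps $\Psi,\Psi'$ between unit spheres, and an isonormal Gaussian process $Z$, such that

$$
\mathbf E\big[\operatorname{sign}Z(\Psi e)\,\operatorname{sign}Z(\Psi'e')\big]=\frac{2\log(1+\sqrt2)}\pi\,\langle e,e'\rangle
$$

for all unit vectors $e,e'$. This is the representation required in (A2).

**Proof of (iii)** We use the classical example showing that Bernstein's theorem on absolutely convergent Fourier series is sharp. The Rudin–Shapiro polynomial $P_j$ has coefficients $\pm1$ at the frequencies $0,\dots,2^j-1$, and $|P_j|\le2^{(j+1)/2}$. Put

$$
\varphi_j(x)=\pm\operatorname{Re}\prod_{l=1}^de^{2\pi\mathrm i2^jx_l}P_j(x_l)=\sum_{k\in[2^j,2^{j+1})^d\cap\mathbb Z^d}\pm\cos(2\pi k\cdot x),
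$$

choosing the overall sign so that at least half of the coefficients are negative. Let $\varphi=c\sum_{j\ge1}2^{-jd}\varphi_j$.

The $j$-th term has frequencies of order $2^j$ and supremum $\mathrm O(2^{-jd/2})$, so $\varphi\in\mathcal C^{d/2}$. This space is a Banach algebra. For small $c$ we therefore have $|\varphi|\le1/2$ and $\log(1+\varphi)\in\mathcal C^{d/2}$.

Let $(X_i)$ be the stationary chain with transition density $1+\varphi(y-x)$. It satisfies (3) with the potential $\log(1+\varphi(y-x))$. The orthonormal functions $e_k=\sqrt2\cos(2\pi k\cdot x)$ are eigenfunctions of the transition operator, with eigenvalues $\lambda_k=\pm c2^{-jd}/2$. The sum of the negative eigenvalues diverges.

Fix $\delta>0$ and a finite set $\mathcal K$ of frequencies with $\lambda_k<0$. Let $A_n$ be the symmetric event that, for all $k,l\in\mathcal K$,

$$
\Big|\frac1{\sqrt n}\sum_{i=1}^ne_k(X_i)\Big|\le\delta,\qquad\Big|\frac1n\sum_{i=1}^ne_k(X_i)e_l(X_i)-\mathbf 1_{k=l}\Big|\le n^{-1/4}.
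$$

Let $Y$ be standard normal. The central limit theorem for Doeblin chains gives

$$
\mathbf P(A_n)\to\prod_{k\in\mathcal K}\mathbf P(\sigma_k|Y|\le\delta),\qquad\sigma_k^2=\frac{1+\lambda_k}{1-\lambda_k}.
$$

Now let $u_n$ be any densities, and consider a subsequence along which $\mathbf P_{u_n}(A_n)$ is bounded away from zero. By Chebyshev's inequality, the mean of $(e_k)_{k\in\mathcal K}$ under $u_n$ tends to zero and its covariance matrix tends to the identity. The centered normalized sums then converge to a standard normal vector, uniformly over rectangles. A cube of given size has the largest standard normal probability when it is centered. Consequently

$$
\limsup_n\,\sup_u\mathbf P_u(A_n)\le\mathbf P(|Y|\le\delta)^{|\mathcal K|}.
$$

As $\delta\to0$, the ratio of the two limits tends to $\prod_{k\in\mathcal K}\sigma_k^{-1}$. This product can be made arbitrarily large by enlarging $\mathcal K$. A diagonal choice of $\delta$ and $\mathcal K$ completes the proof. ∎

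### 5.4 Proofs of Theorems 6 and 8

We treat both theorems together. In Theorem 6, $\nu$ is the point mass at $x$ and $V_n=v_n(x)$.

**Proof of (i)** Since $\mathbf E\|\bar q-f\|_\nu^2=V_n$, the first inequality is the triangle inequality.

For fixed $\theta$, the function $F=\|T_n-f_\theta\|_\nu^2$ is symmetric. For any measure $\pi$ supplied by Theorem 2 (ii), the exponential moment bound gives

$$
\int\mathbf E_u\|T_n-f_\theta\|_\nu^{2p}\,\pi(\mathrm du)\le C(R_{n,p}+1/n)^p. \tag{10}
$$

Thus $\mathbf E^\theta F\le C(R_{n,p}+1/n)$. By Theorem 2 (i), $\mathbf E\|f_\theta-\bar q\|_\nu^2\le C/n$, and the second inequality follows. Under (A2), use Theorem 3 (i) in the same way.

**Proof of (ii)** Put $Z=r_n^{-1/2}(T_n-f_\theta)$. Let $e_\theta$ be the unit vector of $L^2(\nu)$ in the direction of $f_\theta-f$, or zero if this difference vanishes. For Theorem 6, set $\kappa=\mathbf E\xi^2$ and $\beta=\mathbf E\xi$; these are finite by (A3).

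Apply Theorem 2 (ii), with exponent $\sqrt p$, to $\|Z\|_\nu^{2\sqrt p}$. By (10) and (A3),

$$
\sup_{n,\theta}\mathbf E^\theta\|Z\|_\nu^{2\sqrt p}<+\infty. \tag{11}
$$

We claim that, along any deterministic sequence $\theta=\theta_n$ with $\|f_\theta-f\|\to0$,

$$
\mathbf E^\theta\|Z\|_\nu^2\to\kappa\qquad\text{and}\qquad\mathbf E^\theta\langle Z-\beta,e_\theta\rangle_\nu\to0. \tag{12}
$$

Under (A4), Theorem 2 (iii) shows that the conditional law of $Z$ converges to that of $\xi$. Then (12) follows from (11).

Under (A5), consider the symmetric function

$$
F=\min\Big(1,\ \big|\|Z\|_\nu^2-\kappa\big|+|\langle Z-\beta,e_\theta\rangle_\nu|\Big).
$$

Choose $\varepsilon_n=\mathrm o(\sqrt{r_n})$ with $\sqrt n\,\varepsilon_n\to+\infty$. The measure $\pi$ of Theorem 2 (ii) gives mass tending to 1 to the set $\{u\in\mathcal F:\|u-f_\theta\|\le\varepsilon_n\}$. On this set, $Z$ differs from $r_n^{-1/2}(T_n-u)$ by $\mathrm o(1)$ in norm. Since (A5) holds for every sequence $(u_n)$ chosen from these sets, $\mathbf E_uF^p\to0$ uniformly on them. Theorem 2 (ii) gives $\mathbf E^\theta F\to0$, and (12) again follows from (11).

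By the mean ergodic theorem, $v_n(y)\to0$ for every $y$. Theorem 2 (i) and bounded convergence then give $\mathbf E\|f_\theta-f\|^2\to0$. Hence (12) holds in probability when $\theta$ is random. By (11), it also holds in $L^2(\mathbf P)$.

Put $V'_n=\mathbf E\|f_\theta-f\|_\nu^2$. Because $\mathbf Ef_\theta=f$,

$$
\mathbf E\|T_n-f\|_\nu^2=r_n\mathbf E\|Z\|_\nu^2+2\sqrt{r_n}\,\mathbf E\langle Z-\beta,f_\theta-f\rangle_\nu+V'_n .
$$

The first term is $\kappa r_n+\mathrm o(r_n)$. By conditioning on $\theta$ and the Cauchy–Schwarz inequality, the second is $\mathrm o(\sqrt{r_nV'_n})$. By Theorem 2 (i),

$$
\big|\sqrt{V'_n}-\sqrt{V_n}\big|\le Cn^{-1/2}=\mathrm o(\sqrt{r_n}).
$$

This proves both expansions.

Finally, $f\in\mathcal F$. Taking $u_n=f$ in (A4) or (A5), and using the moment bound in (A3), shows that the i.i.d. error is $\kappa r_n+\mathrm o(r_n)$. The stated equivalences follow. ∎

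**Proof of Corollary 7** The covariance inequality for bounded variables gives

$$
|\operatorname{Cov}(q_i(y\mid X),q_j(y\mid X))|\le C(1+|i-j|)^{-r}.
$$

The sum of the right side over any $n$ sites $j$ is at most its sum over the $n$ sites nearest to $i$, which is $\mathrm O(n^{1-r/N})$. Hence $v_n(y)=\mathrm O(n^{-r/N})$ uniformly in $y$. The second assertion follows from Theorem 6 (ii). ∎

**Proof of Corollary 9** By Theorem 8 (i), the square roots of the MISE and of $V_n$ differ by $\mathrm O(\sqrt{r_n})$. ∎
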